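\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\ep}{\epsilon_{\mathrm p}}
\newcommand{\ec}{\epsilon_{\mathrm c}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\title{A Low-Rank Augmented Lagrangian Method\\ for Semidefinite Programming with Logarithmic\\ Dependence on the Complementarity Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents THAL, an inexact augmented Lagrangian (AL) method for semidefinite programs (SDPs) with bounded trace. To reach primal infeasibility $\ep$ and complementarity error $\ec$, the HALLaR method of Monteiro, Sujanani, and Cifuentes is known to use $\cO(\ep^{-2}+\ep^{-1}\ec^{-1})$ minimum eigenvector computations. THAL uses $\cO(\ep^{-2}\log(1/\ec))$ of them, and its iterates have rank $\cO(\ep^{-2})$ however small $\ec$ is. The bounds are dimension-free and hold for every feasible instance: strict complementarity, growth conditions, and dual attainment are not assumed. Two devices are used: 1) a homotopy on the multiplier of the trace constraint, which gives every AL subproblem an eigengap; and 2) an auxiliary low-rank variable, which makes the progress per eigenvector linear in the subproblem tolerance. The rank bound has optimal order. For deterministic methods that work in the span of their computed eigenvectors, the eigenvector bound is optimal up to a factor logarithmic in the bound itself.
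\end{abstract}

\section{Introduction}

Many solvers for large-scale \emph{semidefinite programming} (SDP) store a thin factor of the matrix variable and enlarge it by means of minimum eigenvector (MEV) computations. The number of these computations and the rank of the iterates are therefore basic measures of their cost. This paper studies both measures for the pair
\begin{gather}
\phi_*:=\min_X\ \{C\bullet X \ :\ \cA X=b,\ X\in\Delta^n\},\tag{P}\label{P}\\
\max_{p\in\RR^m,\ \theta\ge0}\ \{-b^Tp-\theta\ :\ C+\cA^*p+\theta I\succeq0\},\tag{D}\label{D}
\end{gather}
where $C\in\mathbb S^n$, $b\in\RR^m$, the map $\cA:\mathbb S^n\to\RR^m$ is linear, and $\Delta^n:=\{X\succeq0:\tr X\le1\}$. As in \cite{MSC}, a triple $(\bar X,\bar p,\bar\theta)\in\Delta^n\times\RR^m\times\RR_+$ is an \emph{$(\ep,\ec)$-solution} if
\begin{equation}\label{sol}
\|\cA\bar X-b\|\le\ep,\qquad \bar S:=C+\cA^*\bar p+\bar\theta I\succeq0,\qquad \bar S\bullet\bar X+\bar\theta(1-\tr\bar X)\le\ec .
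\end{equation}
Such a triple is primal-dual feasible, with duality gap at most $\ec$, for an SDP whose right-hand side is within $\ep$ of $b$.

It is assumed throughout that \eqref{P} is feasible, that $\ep\le1$, and that
\[
\|\cA\|:=\max\{\|\cA X\|:\|X\|_F\le1\}\le1 .
\]
Given any known bound $L\ge\|\cA\|$, the last condition is met by dividing $(\cA,b,\ep)$ by $L$. This replaces $\ep^{-2}$ by $L^2\ep^{-2}$ in the counts below.

\paragraph{The complexity of HALLaR.}
The HALLaR method of Monteiro, Sujanani, and Cifuentes \cite{MSC} approximately minimizes the augmented Lagrangian (AL) functions
\[
\mathcal L_\beta(X;p):=C\bullet X+p^T(\cA X-b)+\frac\beta2\|\cA X-b\|^2
\]
over $\Delta^n$ by alternating Frank--Wolfe (FW) steps with a nonconvex local search. Its main theorem \cite[Theorem 3.2]{MSC} assumes that \eqref{D} has an optimal solution $(p_*,\theta_*)$. With the best choice of $\beta$, that theorem bounds the number of MEV computations by
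\begin{equation}\label{old}
\cO\left(\frac1{\ep^2}\left(1+\frac{\ep\|p_*\|}{\ec}\right)\right).
\end{equation}
Each of these computations may raise the rank by one. Corollary 3.3 of \cite{MSC} states the bound $\cO(\ep^{-2}+\ec^{-2})$, both for MEV computations and for calls to an accelerated gradient subroutine.

\paragraph{Outline of THAL.}
The Trace-Homotopy AL (THAL) method considers the subproblems
\begin{equation}\label{sub}
\min\ \{\mathcal L_{\beta_t}(X;p_{t-1})+\theta_t\tr X\ :\ X\in\Delta^n\}.
\end{equation}
The weight $\theta_t$ decreases toward the mean of the $k=\cO(\ep^{-2})$ largest eigenvalues of the negative part of $C+\cA^*p_t$, but stays above it. Since $\|\cA\|\le1$, this mean varies slowly with $p_t$. As a result, the distance between the two quantities shrinks geometrically, and every subproblem \eqref{sub} has an eigengap.

The penalty $\beta_t$ is proportional to $\theta_{t-1}-\theta_t$, so it also decreases. With this choice, the changes in infeasibility and the objective decreases of all the subproblems telescope.

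Each subproblem is solved by the Ballasted Low-Rank (BLR) method. It carries a second matrix, the ballast, which places mass on the low eigenvectors of the gradient. A new eigenvector then yields a decrease that is linear in the subproblem tolerance, whereas a FW step guarantees only a quadratic one.

\paragraph{Theoretical impact.}
Define
\begin{equation}\label{kappa}
\Gamma:=\phi_*-\min\{C\bullet X: X\in\Delta^n,\ \|\cA X-b\|\le\ep\},\qquad \kappa:=\Gamma/\ec .
\end{equation}
One always has $0\le\Gamma\le2\|C\|_2$. If $(p_*,\theta_*)$ is feasible for \eqref{D} with value $\phi_*$, then $C\bullet X\ge\phi_*-p_*^T(\cA X-b)$ on $\Delta^n$, and so $\Gamma\le\ep\|p_*\|$. THAL finds an $(\ep,\ec)$-solution with
\begin{equation}\label{new}
\cO\left(\frac{\log(2+\kappa)}{\ep^2}\right)
\end{equation}
MEV computations and $\cO(\ep^{-2}\log^2(2+\kappa))$ low-rank gradient steps. Its iterates have rank $\cO(\ep^{-2})$. Thus the ratio $\ep\|p_*\|/\ec$ in \eqref{old} is replaced by its logarithm, and it disappears from the rank bound. When this ratio is bounded, \eqref{old} and \eqref{new} are both $\cO(\ep^{-2})$, an order which cannot be lowered in the model of Section~\ref{s:lower}.

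As in \cite{MSC}, an MEV computation is treated as an exact operation. When several eigenvectors of one matrix are needed, they are obtained by deflation and \emph{each} is counted. The constants below are not optimized, and no claim about practical running time is made.

\paragraph{Related works.}
For a common tolerance $\epsilon$, the CGAL method \cite{CGAL,Sketchy} uses $\cO(\epsilon^{-2})$ MEV computations. The same order is obtained by HALLaR+ \cite{AMS}, which dispenses with the trace bound and doubles its penalty at every iteration. The warm start of THAL uses a similar doubling.

Faster rates are known under regularity conditions. Spectral bundle methods \cite{HR,DG} and the spectral FW method \cite{DFXY} optimize over a subspace spanned by computed eigenvectors, as BLR does, and their linear rates rest on strict complementarity. The AL method of \cite{GLS} assumes a quadratic gap property. The recent method of \cite{Garber} converges linearly without strict complementarity, for smooth minimization over the spectrahedron. The observation that an eigengap keeps projected gradient iterates of low rank is taken from this line of work (see \cite{GK}). There the eigengap is a hypothesis, while THAL creates it.

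The closest bounds with logarithmic dependence on a second tolerance come from recursive regularization \cite{AZ}. For near-stationary points of convex functions, it gives bounds containing $\epsilon^{-2}$ times a cubed logarithm \cite{DD,Foster}. A decreasing penalty is the primal counterpart of that increasing regularization. Tightening complementarity geometrically goes back to cost scaling for network flows \cite{GT}, and lowering a sparsity-inducing weight while the iterates stay sparse is the idea of homotopy methods for the Lasso \cite{XZ}. No earlier bound of the form \eqref{new} for general SDPs with bounded trace is known to the author.

\paragraph{Structure of the paper.}
Section~\ref{s:blr} describes BLR and analyzes it in Theorem~\ref{t:blr}. Section~\ref{s:thal} describes THAL and proves the main result, Theorem~\ref{t:main}. Section~\ref{s:lower} gives the lower bounds. Appendix~\ref{s:fw} contains the standard FW estimate used for the warm start.

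\subsection{Basic Definitions and Notations}

The symbols $\bullet$, $\|\cdot\|_F$, and $\|\cdot\|_2$ denote the Frobenius inner product, the Frobenius norm, and the spectral norm on the space $\mathbb S^n$ of symmetric matrices. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $[\cdot]_+$ is the positive part of a scalar or symmetric matrix. Let
\[
r(X):=\cA X-b,\qquad S(p):=C+\cA^*p .
\]

For a subspace $V\subseteq\RR^n$, let $\mathbb S_+(V)$ be the set of positive semidefinite matrices with range in $V$, and let $\Delta(V):=\Delta^n\cap\mathbb S_+(V)$. The compression of $G\in\mathbb S^n$ to $V$ is written $G|_V$, with $\lambda_1(G|_V):=+\infty$ if $V=\{0\}$. An \emph{MEV computation} returns a minimum eigenpair of $G$, or of its compression to the orthogonal complement of eigenvectors of $G$ that were already found. Define
\begin{equation}\label{gap}
\gap_V(X;G):=\max_{Z\in\Delta(V)}G\bullet(X-Z)=G\bullet X+[-\lambda_1(G|_V)]_+,
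\end{equation}
and omit the subscript when $V=\RR^n$. For $\bar\theta=[-\lambda_1(S(\bar p))]_+$, the second condition in \eqref{sol} holds and the third reads $\gap(\bar X;S(\bar p))\le\ec$. Note that $\|X-Z\|_F^2\le2$ for $X,Z\in\Delta^n$.

Finally, $\#_a(G)$ denotes the number of eigenvalues of $G$ larger than $a$. Weyl's inequalities and Cauchy interlacing give
\begin{equation}\label{weyl}
\#_{a+a'}(G+G')\le\#_a(G)+\#_{a'}(G'),\qquad \#_a(G|_V)\le\#_a(G).
\end{equation}
For $a>0$, one has $\#_a(G)\le\|G\|_F^2/a^2$, and also $\#_a(G)\le(\tr G)/a$ if $G\succeq0$.

\section{Ballasted Low-Rank Method}\label{s:blr}

This section treats a single subproblem. Subsection~\ref{ss:prob} states the problem, Subsection~\ref{ss:blr} gives the method and its complexity, and Subsection~\ref{ss:blrproof} contains the proof.

\subsection{Problem of Interest and Solution Type}\label{ss:prob}

After division by $\beta_t$ and removal of a constant, subproblem \eqref{sub} takes the form
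\begin{equation}\label{g}
g_*:=\min\Big\{g(X):=B\bullet X+\frac12\|r(X)\|^2\ :\ X\in\Delta^n\Big\}
\end{equation}
with $B\in\mathbb S^n$. A point $X_0\in\Delta^n$ and scalars $0<\xi\le\gamma\le1$ are given. It is assumed that, for some integer $k\ge1$,
\begin{equation}\label{margin}
G_0:=\nabla g(X_0)\ \text{ has fewer than $k$ eigenvalues smaller than $2\gamma$.}
\end{equation}
The goal is a pair $(\hat X,\hat q)\in\Delta^n\times\RR^m$ with $\gap(\hat X;B+\cA^*\hat q)\le\xi$. Requiring $\hat q=r(\hat X)$ would give the usual FW criterion. Here $\hat q$ may differ from $r(\hat X)$ by an amount controlled by the decrease of $g$.

\subsection{BLR Method}\label{ss:blr}

Let $W_0:=\frac14[\gamma I-G_0]_+$. BLR is a descent method for the function
\begin{equation}\label{F}
F(X,W):=g(X+W-W_0)-\gamma\tr(W-W_0)+2\|W\|_F^2-2\|W_0\|_F^2
\end{equation}
of $X\in\Delta^n$ and the ballast $W\succeq0$. At a pair $(X,W)$, put
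\begin{equation}\label{qG}
q:=r(X+W-W_0),\qquad G:=B+\cA^*q,\qquad \psi(W'):=(G-\gamma I)\bullet W'+2\|W'\|_F^2 .
\end{equation}
Let $V$ be a subspace containing the ranges of $X$ and $W$. The \emph{gradient step in $V$} returns the minimizer $(X^+,W^+)$ over $\Delta(V)\times\mathbb S_+(V)$ of
\[
Q(X',W'):=G\bullet(X'-X)+\|X'-X\|_F^2+\psi(W')-\psi(W)+\|W'-W\|_F^2,
\]
together with $\delta:=-Q(X^+,W^+)\ge0$. In closed form,
\begin{equation}\label{closed}
X^+=\text{projection of }(X-G/2)|_V\text{ onto }\Delta(V),\qquad W^+=\tfrac16\big[(2W+\gamma I-G)|_V\big]_+ .
\end{equation}

\algrule
\noindent\textbf{BLR Method}
\algrule
\noindent\textbf{Input}: quadruple $(B,X_0,\gamma,\xi)$. \qquad \textbf{Output}: pair $(\hat X,\hat q)$.
\begin{itemize}
\item[\bf 0.] compute the eigenpairs of $G_0$ with eigenvalue below $\gamma$, and set $(X,W)=(X_0,W_0)$;
\item[\bf 1.] let $(q,G)$ be as in \eqref{qG} and $V=\range X+\range W$; compute the gradient step $(X^+,W^+,\delta)$ in $V$; if $\delta>\xi^2/32$, go to step 4;
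\item[\bf 2.] compute a minimum eigenpair $(\lambda_1(G),y)$ of $G$; if $\gap(X;G)\le\xi$, \textbf{stop} and output $(\hat X,\hat q)=(X,q)$;
\item[\bf 3.] replace $(X^+,W^+,\delta)$ by the gradient step in $V^+:=V+\RR y$;
\item[\bf 4.] set $(X,W)\leftarrow(X^+,W^+)$ and go to step 1.
\end{itemize}
\algrule

The cost of an iteration is as follows. The matrices $X$, $W$, and $W_0$ are kept in factored form. A gradient step evaluates $\cA$ on these factors, multiplies $G$ by an orthonormal basis of $V$, and diagonalizes two matrices of order $\dim V$. Eigenvectors of $n\times n$ matrices are needed only in steps 0 and 2.

The next result, proved in Subsection~\ref{ss:blrproof}, measures the work of BLR by the decrease of $g$ that it achieves.

\begin{thm}\label{t:blr}
Under \eqref{margin}, BLR terminates. With $E:=2[g(X_0)-g(\hat X)]+\xi$ and $h:=g(X_0)-g_*$, one has:
\begin{itemize}
\item[(a)] $\gap(\hat X;B+\cA^*\hat q)\le\xi$ and $\|\hat q-r(\hat X)\|^2\le2E$; in particular, $E\ge0$;
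\item[(b)] BLR performs at most $k+1+16E/(\gamma\xi)$ MEV computations and at most $1+32E/\xi^2$ iterations;
\item[(c)] $W_0$ and all matrices $X^+$, $W^+$ have rank at most $k+2/\gamma+49h/\gamma^2$.
\end{itemize}
\end{thm}

\subsection{Proof of Theorem~\ref{t:blr}}\label{ss:blrproof}

For a pair $(X,W)$, write $d:=\cA(X-X_0)$, $u:=\cA(W-W_0)$, and $w:=\|W-W_0\|_F$. Then $\|u\|\le w$, $q=r(X)+u$, and $G=G_0+\cA^*(d+u)$. Note also that $F(X_0,W_0)=g(X_0)$. The first lemma compares $F$ with $g$.

\begin{lemma}\label{l:F}
For all $X\in\Delta^n$ and $W\succeq0$,
\begin{align}
F(X,W)&\ge g(X)+\inner du+\tfrac52\|u\|^2,\label{F1}\\
F(X,W)&\ge g(X_0)-2h+\tfrac18\|d+u\|^2+\tfrac54w^2.\label{F2}
\end{align}
\end{lemma}
\begin{proof}
The matrix $H:=G_0-\gamma I+4W_0$ equals $[G_0-\gamma I]_+$. Hence $H\bullet W_0=0$ and $H\bullet W\ge0$. Expanding the quadratic function \eqref{F} at $(X_0,W_0)$ gives
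\begin{equation}\label{expand}
F(X,W)=g(X_0)+G_0\bullet(X-X_0)+H\bullet W+\tfrac12\|d+u\|^2+2w^2 .
\end{equation}
Since $g(X)=g(X_0)+G_0\bullet(X-X_0)+\|d\|^2/2$ and $w\ge\|u\|$, this proves \eqref{F1}.

Next, the inequality $g((X+X_0)/2)\ge g(X_0)-h$ can be written as
\[
G_0\bullet(X-X_0)\ge-2h-\tfrac14\|d\|^2 .
\]
Substituting it into \eqref{expand} and using $\|d\|^2\le\frac32\|d+u\|^2+3w^2$ proves \eqref{F2}.
\end{proof}

Statement (b) of the following lemma is the reason for introducing the ballast.

\begin{lemma}\label{l:step}
The gradient steps of BLR satisfy:
\begin{itemize}
\item[(a)] $F(X^+,W^+)\le F(X,W)-\delta$;
\item[(b)] the value $\delta$ computed in step 3 is at least $\gamma\xi/16$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The gradient of $g$ at $X+W-W_0$ is $G$, and
\[
\tfrac12\|\cA(X^+-X+W^+-W)\|^2\le\|X^+-X\|_F^2+\|W^+-W\|_F^2 .
\]
Hence $F(X^+,W^+)-F(X,W)\le Q(X^+,W^+)=-\delta$.

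(b) Let $Z$ attain the maximum in \eqref{gap} for the subspace $V$ of step 1, and let $\alpha=\xi/8$. Since step 1 did not branch to step 4,
\[
\xi^2/32\ge-Q(X+\alpha(Z-X),W)\ge\alpha\gap_V(X;G)-2\alpha^2 .
\]
Thus $\gap_V(X;G)\le\xi/2$. Since BLR did not stop in step 2, $\gap(X;G)>\xi$. By \eqref{gap}, the numbers $a:=[-\lambda_1(G)]_+$ and $a_V:=[-\lambda_1(G|_V)]_+$ therefore satisfy
\begin{equation}\label{aa}
a-a_V>\xi/2 .
\end{equation}
In particular, $\lambda_1(G)=-a<0$.

For any subspace $U$, completing the square gives
\[
\psi_U:=\min_{W'\in\mathbb S_+(U)}\psi(W')=-\frac18\sum_{i=1}^{\dim U}[\gamma-\lambda_i(G|_U)]_+^2 .
\]
By interlacing, $\lambda_i(G|_{V^+})\le\lambda_i(G|_V)$ for $i\le\dim V$. Also $\lambda_1(G|_{V^+})=-a$, because $y\in V^+$. Comparing the two sums term by term and keeping only the difference of the first terms, we obtain
\[
\psi_V-\psi_{V^+}\ge\frac{(\gamma+a)^2-(\gamma+a_V)^2}8\ge\frac{\gamma(a-a_V)}4\overset{\eqref{aa}}{\ge}\frac{\gamma\xi}8 .
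\]

Let $W_*$ attain $\psi_{V^+}$ and let $W'=(W+W_*)/2$. Then
\[
\psi(W')+\|W'-W\|_F^2=\frac{\psi(W)+\psi_{V^+}}2-\frac14\|W-W_*\|_F^2 .
\]
Since $\psi(W)\ge\psi_V$, it follows that $\delta\ge-Q(X,W')\ge(\psi_V-\psi_{V^+})/2\ge\gamma\xi/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:blr}]
By Lemma~\ref{l:step} and $\xi\le\gamma$, every iteration that reaches step 4 lowers $F$ by at least $\xi^2/32$. Since $F$ is bounded below by \eqref{F2}, BLR terminates.

(a) The first claim is the stopping test. Let $(X,W)$ be the final pair and let $D:=g(X_0)-F(X,W)\ge0$. Since $\nabla g(X)=G-\cA^*u$ and $G\bullet(X-X_0)\le\xi$,
\[
g(X_0)-g(X)=\nabla g(X)\bullet(X_0-X)+\tfrac12\|d\|^2\ge-\xi+\inner du+\tfrac12\|d\|^2 .
\]
By \eqref{F1}, also $g(X_0)-g(X)\ge D+\inner du+\frac52\|u\|^2$. The sum of these two inequalities is
\begin{equation}\label{ED}
E\ge D+\tfrac12\|d+2u\|^2+\tfrac12\|u\|^2 .
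\end{equation}
The second claim follows because $u=\hat q-r(\hat X)$.

(b) By \eqref{ED}, the total decrease of $F$ is at most $E$. This gives the iteration bound. It also shows, by Lemma~\ref{l:step}, that step 3 is executed at most $16E/(\gamma\xi)$ times. Step 2 is executed once more than step 3, and step 0 needs at most $k$ MEV computations by \eqref{margin}.

(c) The claim for $W_0$ follows from \eqref{margin}. Every iterate has $F(X,W)\le g(X_0)$, so \eqref{F2} gives $\|G-G_0\|_F\le4\sqrt h$ and $w\le\frac32\sqrt h$. The projection of a matrix $Y$ onto $\Delta(V)$ has the form $[Y-\nu I]_+$ with $\nu\ge0$. Hence \eqref{closed}, \eqref{weyl}, and \eqref{margin} yield
\[
\rank X^+\le\#_0(2X-G)\le\#_{-2\gamma}(-G_0)+\#_\gamma(2X)+\#_\gamma(G_0-G)\le k+\frac2\gamma+\frac{16h}{\gamma^2}.
\]
The matrix $W_0$ vanishes on the eigenvectors of $G_0$ with eigenvalue at least $2\gamma$. Therefore
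\[
\rank W^+\le\#_{-\gamma}(2W_0+\gamma I-G_0)+\#_\gamma\big(2(W-W_0)+G_0-G\big)\le k+\frac{49h}{\gamma^2}.\qedhere
\]
\end{proof}

\section{THAL}\label{s:thal}

This section turns to the pair \eqref{P} and \eqref{D}. Subsection~\ref{ss:thal} states the method and the main theorem, and Subsection~\ref{ss:thalproof} proves that theorem.

\subsection{Description of THAL and Main Theorem}\label{ss:thal}

Set
\begin{equation}\label{par}
\gamma:=\ep^2/36,\qquad k:=\lceil600/\gamma\rceil .
\end{equation}
The homotopy is steered by the function
\begin{equation}\label{sigma}
\sigma(p):=\max\{-S(p)\bullet Z: Z\in\Delta^n,\ Z\preceq I/k\}=\frac1k\sum_{i\le\min\{k,n\}}[-\lambda_i(S(p))]_+ ,
\end{equation}
where the equality is Ky Fan's principle. A maximizer is $Z(p):=\frac1k\sum y_iy_i^T$, the sum being over orthonormal eigenvectors for the negative eigenvalues that appear in \eqref{sigma}. Thus $\sigma(p)$, $Z(p)$, and $\lambda_1(S(p))$ together cost at most $k$ MEV computations.

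\algrule
\noindent\textbf{THAL Method}
\algrule
\noindent\textbf{Input}: tolerance pair $(\ep,\ec)$. \qquad \textbf{Output}: triple $(\bar X,\bar p,\bar\theta)$.
\begin{itemize}
\item[\bf 0.] for $\eta=\ec,2\ec,4\ec,\ldots$, set $\beta=2\eta/\gamma$ and use the FW method of Appendix~\ref{s:fw} to find $X_0\in\Delta^n$ such that
\begin{equation}\label{warm}
\gap(X_0;S(p_0))\le\eta,\qquad\text{where }p_0:=\beta\,r(X_0);
\end{equation}
leave this loop as soon as $\|r(X_0)\|^2\le\gamma$;
\item[\bf 1.] set $\theta_0=\sigma(p_0)+\eta$, $\mu_0=\eta$, $T=\lceil8\log(2\eta/\ec)\rceil$, $\xi=\gamma/T$, and $t=1$;
\item[\bf 2.] set
\begin{equation}\label{sched}
\theta_t=\theta_{t-1}-\frac{\mu_{t-1}}4,\qquad \beta_t=\frac{\mu_{t-1}}{4\gamma},\qquad B_t=\frac{S(p_{t-1})+\theta_tI}{\beta_t},
\end{equation}
and let $(X_t,q_t)$ be the output of BLR with input $(B_t,X_{t-1},\gamma,\xi)$;
\item[\bf 3.] set $p_t=p_{t-1}+\beta_tq_t$ and $\mu_t=\theta_t-\sigma(p_t)$; if $t<T$, set $t\leftarrow t+1$ and go to step 2;
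\item[\bf 4.] \textbf{return} $\bar X=X_T+(1-\tr X_T)Z(p_T)$, $\bar p=p_T$, and $\bar\theta=[-\lambda_1(S(p_T))]_+$.
\end{itemize}
\algrule

The steps have the following roles. Step 0 finds a nearly feasible point whose complementarity error $\eta$ may be much larger than $\ec$. Steps 2 and 3 form an inexact AL iteration for \eqref{sub}. Step 4 assigns the unused trace to $Z(p_T)$. This matrix has small Frobenius norm, so it changes the residual very little. The method needs no estimate of $\Gamma$ or of $\|p_*\|$.

The following theorem is the main result.

\begin{thm}\label{t:main}
Let $(\Gamma,\kappa)$ be as in \eqref{kappa} and let $k=\cO(\ep^{-2})$ be as in \eqref{par}. Then:
\begin{itemize}
\item[(a)] THAL returns an $(\ep,\ec)$-solution after $T\le1+8\log(2+4\kappa)$ AL iterations;
\item[(b)] it performs at most $4kT$ MEV computations and at most $2kT^2$ BLR iterations in total;
\item[(c)] all its primal and ballast iterates have rank at most $2k$, and $\rank\bar X\le3k$;
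\item[(d)] $\ep\|\bar p\|\le156\max\{\ec,2\Gamma\}$ and $-\Gamma\le C\bullet\bar X-\phi_*\le\ec+\ep\|\bar p\|$.
\end{itemize}
\end{thm}

A BLR iteration contains at most two gradient steps, and by (c) these take place in subspaces of dimension at most $4k+1$. Statement (d) shows that the small complementarity error is not obtained by inflating the multiplier. The bounds on $\Gamma$ that follow \eqref{kappa} give the next result.

\begin{corollary}
THAL performs $\cO(\ep^{-2}\log(2+\|C\|_2/\ec))$ MEV computations on every feasible instance. If \eqref{D} has a solution $(p_*,\theta_*)$ with value $\phi_*$, then $\|\bar p\|=\cO(\|p_*\|+\ec/\ep)$, and the numbers of MEV computations and gradient steps are, respectively,
\[
\cO\left(\frac1{\ep^2}\log\Big(2+\frac{\ep\|p_*\|}{\ec}\Big)\right)\qquad\text{and}\qquad
\cO\left(\frac1{\ep^2}\log^2\Big(2+\frac{\ep\|p_*\|}{\ec}\Big)\right).
\]
\end{corollary}

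Both counts are $\cO(\cdot)$ of \eqref{old} for all parameter values. No choice of penalty improves \eqref{old} within \cite[Theorem 3.2]{MSC}. Indeed, for $\|\cA\|=1$ and $p_*\ne0$, the bounds in part (b) of that theorem are at least
\[
\max\Big\{1,\frac{3\|p_*\|^2}{\beta^2\ep^2}\Big\}\cdot\frac{16\beta}{\min\{\ec,\beta\ep^2/6\}}\ \ge\ 16\max\Big\{\frac1{\ep^2},\frac{\|p_*\|}{\ep\ec}\Big\}.
\]

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:thalproof}

The first two lemmas concern the function $\sigma$ and the warm start.

\begin{lemma}\label{l:sigma}
For all $p,p'\in\RR^m$:
\begin{itemize}
\item[(a)] $\|\cA Z(p)\|\le\sqrt\gamma/24$ and $|\sigma(p)-\sigma(p')|\le\sqrt\gamma\,\|p-p'\|/24$;
\item[(b)] $0\le\sigma(p)\le[-\lambda_1(S(p))]_+$, and fewer than $k$ eigenvalues of $S(p)$ are smaller than $-\sigma(p)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Every feasible $Z$ in \eqref{sigma} has $\|\cA Z\|^2\le\|Z\|_F^2\le1/k\le\gamma/576$. Moreover, $\sigma$ is a maximum of affine functions of $p$ with gradients $-\cA Z$.

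(b) The bounds follow from the sum in \eqref{sigma}. If $k$ eigenvalues were smaller than $-\sigma(p)$, the right-hand side of \eqref{sigma} would exceed $\sigma(p)$.
\end{proof}

\begin{lemma}\label{l:warm}
Step 0 ends with $\ec\le\eta\le\max\{\ec,2\Gamma\}$ after at most $T$ rounds. Moreover,
\[
\|p_0\|\le2\eta/\sqrt\gamma,\qquad \gap(X_0;S(p_0)+\theta_0I)\le2\eta .
\]
\end{lemma}
\begin{proof}
Consider a round in which $s:=\|r(X_0)\|/\sqrt\gamma>1$, and let $X_*$ solve \eqref{P}. The point $X_*+(X_0-X_*)/s\in\Delta^n$ has residual norm $\sqrt\gamma\le\ep$, so $\phi_*-C\bullet X_0\le s\Gamma$. By \eqref{warm},
\[
\eta\ge S(p_0)\bullet(X_0-X_*)=C\bullet X_0-\phi_*+\beta\|r(X_0)\|^2\ge-s\Gamma+2\eta s^2 .
\]
Since $2s^2-1>s$, this forces $\eta<\Gamma$. The bound on the final $\eta$ follows, and the number of rounds is $\log_2(2\eta/\ec)\le T$. The bound on $p_0$ follows from the exit test.

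Finally, let $a=[-\lambda_1(S(p_0))]_+$. Lemma~\ref{l:sigma}(b) gives $0\le\theta_0\le a+\eta$. Hence
\[
\gap(X_0;S(p_0)+\theta_0I)\le S(p_0)\bullet X_0+\max\{\theta_0,a\}\le\gap(X_0;S(p_0))+\eta\le2\eta.\qedhere
\]
\end{proof}

Let $g_t$ be the function in \eqref{g} with $B=B_t$. Let $E_t$ and $h_t$ be the quantities of Theorem~\ref{t:blr} for the $t$-th call to BLR. Define
\[
M_t:=S(p_t)+\theta_tI,\qquad e_t:=\frac{\gap(X_{t-1};M_{t-1})}{\beta_t},\qquad \Phi(X):=\frac12\|r(X)\|^2+\gamma(1-\tr X).
\]
The function $\Phi$ is nonnegative on $\Delta^n$ and does not depend on $t$. The next lemma uses it as a potential for the whole run.

\begin{lemma}\label{l:main}
For $t=1,\ldots,T$, one has $\beta_t>0$, the $t$-th call to BLR satisfies \eqref{margin}, and
\begin{gather}
\Phi(X_t)+\frac12\sum_{j=1}^tE_j\le\frac{3\gamma}2+\sum_{j=1}^t\Big(e_j+\frac\xi2\Big)\le12\gamma,\label{pot}\\
h_t\le12\gamma,\qquad\|q_t\|\le12\sqrt\gamma,\qquad\gap(X_t;M_t)\le\beta_t\xi,\qquad\frac58\le\frac{\mu_t}{\mu_{t-1}}\le\frac78 .\label{inv}
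\end{gather}
\end{lemma}
\begin{proof}
Relation \eqref{pot} holds for $t=0$ because $\|r(X_0)\|^2\le\gamma$. Let $t\ge1$ and assume the claims for all smaller indices. Then $\mu_{t-1}>0$, so $\beta_t>0$. Also $\Phi(X_{t-1})\le12\gamma$, so $\|r(X_{t-1})\|\le5\sqrt\gamma$.

\emph{The eigengap.} With $\tilde p=p_{t-1}+\beta_tr(X_{t-1})$, one has $\beta_t\nabla g_t(X_{t-1})=S(\tilde p)+\theta_tI$. By \eqref{sched}, $\theta_t-\sigma(p_{t-1})=3\gamma\beta_t$. Lemma~\ref{l:sigma}(a) then gives
\[
\theta_t-\sigma(\tilde p)\ge3\gamma\beta_t-\tfrac5{24}\gamma\beta_t\ge2\gamma\beta_t .
\]
Hence an eigenvalue of $\nabla g_t(X_{t-1})$ below $2\gamma$ corresponds to an eigenvalue of $S(\tilde p)$ below $-\sigma(\tilde p)$. By Lemma~\ref{l:sigma}(b), condition \eqref{margin} holds and Theorem~\ref{t:blr} applies.

\emph{The potential.} Since $\theta_{t-1}-\theta_t=\gamma\beta_t$, one has
\[
g_t(X)=\frac{M_{t-1}\bullet X}{\beta_t}+\Phi(X)-\gamma .
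\]
Consequently,
\begin{equation}\label{tele}
g_t(X_{t-1})-g_t(X)\le\Phi(X_{t-1})-\Phi(X)+e_t\qquad\forall X\in\Delta^n .
\end{equation}
The choice $X=X_t$ gives $\Phi(X_t)+E_t/2\le\Phi(X_{t-1})+e_t+\xi/2$, which proves the first inequality in \eqref{pot}.

Lemma~\ref{l:warm} gives $e_1\le2\eta/\beta_1=8\gamma$. For $2\le j\le t$, relation \eqref{inv} at index $j-1$ gives $e_j\le\xi\beta_{j-1}/\beta_j\le2\xi$. The middle expression in \eqref{pot} is therefore at most $\frac32\gamma+8\gamma+\frac52T\xi=12\gamma$.

\emph{The remaining bounds.} Taking $X$ in \eqref{tele} to be a minimizer of $g_t$ gives $h_t\le\Phi(X_{t-1})+e_t$. This is at most the middle expression in \eqref{pot}, so $h_t\le12\gamma$.

Since every $E_j$ is nonnegative, \eqref{pot} gives $\|r(X_t)\|^2\le24\gamma$ and $E_t\le24\gamma$. By Theorem~\ref{t:blr}(a),
\[
\|q_t\|\le\sqrt{24\gamma}+\sqrt{48\gamma}\le12\sqrt\gamma .
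\]
The same statement gives $\gap(X_t;M_t)\le\beta_t\xi$, because $B_t+\cA^*q_t=M_t/\beta_t$. Finally, by Lemma~\ref{l:sigma}(a),
\[
\big|\mu_t-\tfrac34\mu_{t-1}\big|=|\sigma(p_t)-\sigma(p_{t-1})|\le\frac{\gamma\beta_t}2=\frac{\mu_{t-1}}8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) The bound on $T$ follows from Lemma~\ref{l:warm}. Clearly $\bar X\in\Delta^n$. By \eqref{pot} and Lemma~\ref{l:sigma}(a),
\[
\|r(\bar X)\|\le5\sqrt\gamma+\sqrt\gamma/24\le\ep .
\]
Since $\theta_T=\sigma(p_T)+\mu_T>0$, one has $\bar\theta\le\theta_T+[-\lambda_1(M_T)]_+$. Writing $\tau=\tr X_T$, we get
\begin{align*}
\gap(\bar X;S(\bar p))&=S(p_T)\bullet X_T-(1-\tau)\sigma(p_T)+\bar\theta\\
&\le\gap(X_T;M_T)+(1-\tau)\mu_T\ \overset{\eqref{inv}}{\le}\ \beta_T\xi+\mu_T .
\end{align*}
By \eqref{inv}, $\beta_T\xi\le\mu_{T-1}/4\le\mu_T$ and $\mu_T\le(7/8)^T\eta\le e^{-T/8}\eta\le\ec/2$. Hence \eqref{sol} holds.

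(b) By Lemmas~\ref{l:warm} and~\ref{l:fw}, step 0 uses at most $T(1+16/\gamma)$ MEV computations. The evaluations of $\sigma$ use at most $(T+1)k$. Relation \eqref{pot} gives $\sum_tE_t\le24\gamma$. By Theorem~\ref{t:blr}(b), all calls to BLR together therefore use at most $T(k+1)+384T/\gamma$. The total is at most
\[
(2T+1)k+T(2+400/\gamma)\le4kT .
\]
In the same way, the number of BLR iterations is at most $T+768\gamma/\xi^2=T+768T^2/\gamma\le2kT^2$.

(c) The FW iterates have rank at most $1+16/\gamma\le k$ by Lemma~\ref{l:fw}. Theorem~\ref{t:blr}(c) with $h_t\le12\gamma$ bounds the other ranks by $k+590/\gamma\le2k$. Also, $\rank Z(p_T)\le k$.

(d) By \eqref{inv}, $\sum_t\beta_t\le8\eta/(4\gamma)$. Hence
\[
\|\bar p\|\le\|p_0\|+12\sqrt\gamma\sum_t\beta_t\le\frac{26\eta}{\sqrt\gamma}=\frac{156\eta}{\ep},
\]
and Lemma~\ref{l:warm} gives the first claim. The lower bound on $C\bullet\bar X$ follows from the definition of $\Gamma$. The upper bound follows from $S(\bar p)\bullet(\bar X-X_*)\le\ec$, where $X_*$ solves \eqref{P}.
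\end{proof}

\section{Lower Complexity Bounds}\label{s:lower}

This section shows that Theorem~\ref{t:main} leaves little room for improvement. Subsection~\ref{ss:model} gives the model and the statement, and Subsection~\ref{ss:lowerproof} contains the proof.

\subsection{Oracle Model and Statement}\label{ss:model}

The order of the rank bound is optimal by a standard example (see \cite{Jaggi}). Let $\ep\le1/2$ and $n=\lfloor1/(2\ep^2)\rfloor$, let $\cA$ be an isometry on $\mathbb S^n$, and let $b=\cA(I/n)$. A matrix $X$ of rank $j$ has $\|r(X)\|^2\ge(n-j)/n^2$. Hence \eqref{sol} forces $\rank\bar X\ge n/2$. In particular, a method whose output lies in the span of its computed eigenvectors needs $\Omega(\ep^{-2})$ of them.

To study the dependence on $\ec$, define a \emph{subspace method} as a deterministic procedure that knows $b$ and the tolerances, and learns about $(C,\cA)$ only through queries. A query consists of a vector $p$ and a possibly empty list of vectors returned earlier for the same $p$. The oracle selects a unit minimum eigenvector of $S(p)$ on the orthogonal complement of the list. The method is told the values
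\begin{equation}\label{data}
y^Ty',\qquad y^TCy',\qquad\cA(yy'^T+y'y^T)
\end{equation}
for all selected vectors $y,y'$, and may compute with them at no cost.

THAL is a subspace method, since the ranges of all its iterates lie in the span of the selected vectors. The local search of HALLaR may leave that span, so the following result is not claimed for HALLaR.

\begin{thm}\label{t:lower}
There is an absolute constant $c>0$ with the following property. Let $\ep\le1/10$, $\ec\le\ep^{13}$, and $\mathcal N:=\ep^{-2}\log(1/\ec)$. Consider a subspace method that makes at most $c\,\mathcal N/\log\mathcal N$ queries. Then there are an instance and valid oracle answers for which its output $\bar p$ is not part of any $(\ep,\ec)$-solution. The instance has $\|\cA\|=1$ and a dual solution of value $\phi_*$ with $\ep\|p_*\|\le1$.
\end{thm}

On such instances $\kappa\le1/\ec$, so THAL makes $\cO(\mathcal N)$ queries.

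\subsection{Proof of Theorem~\ref{t:lower}}\label{ss:lowerproof}

The proof uses a resisting oracle in the sense of \cite{NY}. Let $m=\lfloor1/(100\ep^2)\rfloor$, and let $J$ be the largest integer such that
\begin{equation}\label{J}
7\ec\,(256mJ^2)^{2J}<1 .
\end{equation}
The assumptions on the tolerances give $2\le J\le\log(1/\ec)$. Maximality of $J$ then gives $\log(1/\ec)=\cO(J\log\mathcal N)$. It is therefore enough to defeat every method that makes at most $mJ/2$ queries.

Put $\rho=1/(256mJ^2)$ and $s_j=\rho^j$ for $j=1,\ldots,2J$. The matrix $C$ is block diagonal. It has a zero block of order $mJ$ and, for $i=1,\ldots,m$, a block
\[
C_i=\begin{pmatrix}c_i&z_i^T\\ z_i&\mathrm{Diag}(s)\end{pmatrix},\qquad z_{ij}=s_j\sqrt{\nu_{ij}},\qquad0\le\nu_{ij}\le\frac1{8J}.
\]
Let $(\cA X)_i$ be the upper left entry of the $i$-th diagonal block of $X$, and let $b_i=1/(2m)$. Then $\|\cA\|=1$. The parameters of block $i$ are encoded by the function
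\begin{equation}\label{f}
f_i(\lambda):=\lambda+c_i-\sum_{j=1}^{2J}\frac{s_j\nu_{ij}}{1+\lambda/s_j},\qquad\lambda\ge0,
\end{equation}
which satisfies $1\le f_i'\le5/4$.

\begin{lemma}\label{l:block}
Let $\omega_i(p):=p_i+f_i(0)$. Then:
\begin{itemize}
\item[(a)] block $i$ of $S(p)$ is positive semidefinite if $\omega_i(p)\ge0$; otherwise it has exactly one negative eigenvalue $-\lambda$, where $p_i+f_i(\lambda)=0$ and $\lambda\ge\frac45|\omega_i(p)|$;
\item[(b)] for unit eigenvectors of block $i$ with positive first entries and eigenvalues $-\lambda,-\lambda'<0$, possibly for different $p$, the values \eqref{data} are determined by $f_i$ and $f_i'$ at $\lambda$ and $\lambda'$;
\item[(c)] the pair $p_*=-(f_i(0))_{i=1}^m$, $\theta_*=0$ is feasible for \eqref{D} and has value $\phi_*$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $\lambda\ge0$, the Schur complement of $\mathrm{Diag}(s)+\lambda I$ in block $i$ of $S(p)+\lambda I$ is $p_i+f_i(\lambda)$. The claims follow from $1\le f_i'\le5/4$.

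(b) The eigenvector is a multiple of $y_i(\lambda):=(1,(-z_{ij}/(s_j+\lambda))_j)$. Direct computation gives
\[
y_i(\lambda)^Ty_i(\lambda')=\frac{f_i(\lambda)-f_i(\lambda')}{\lambda-\lambda'},\qquad
y_i(\lambda)^TC_iy_i(\lambda')=f_i(\lambda')-\lambda'\,y_i(\lambda)^Ty_i(\lambda'),
\]
where the quotient means $f_i'(\lambda)$ if $\lambda=\lambda'$. The map $\cA$ sees only the first entries.

(c) By (a), $S(p_*)\succeq0$. The block diagonal matrix with blocks $y_i(0)y_i(0)^T/(2m)$ has trace at most $5/8$, is feasible for \eqref{P}, and is annihilated by $S(p_*)$.
\end{proof}

The next lemma provides perturbations of $f_i$ that earlier queries cannot detect.

\begin{lemma}\label{l:R}
Let $0\le l<J$, let $\ell_a\ge s_{2a-1}$ for $a=1,\ldots,l$, and define
\[
R(\lambda):=\prod_{a=1}^l\frac{(1-\lambda/\ell_a)^2}{(1+\lambda/s_{2a-1})(1+\lambda/s_{2a})}.
\]
Then $R(0)=1$, $R\ge0$ on $[0,\infty)$, and $R(\ell_a)=R'(\ell_a)=0$ for all $a$. Adding $4s_{2l+1}R$ to $f_i$ preserves the form \eqref{f} and changes each $\nu_{ij}$ by at most $16\rho$.
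\end{lemma}
\begin{proof}
Only the last claim needs an argument. Expand $R(\lambda)=\alpha_0+\sum_{j\le2l}\alpha_j/(1+\lambda/s_j)$. Since $\ell_{\lceil j'/2\rceil}\ge s_{j'}$ and $\rho\le1/8$,
\[
|\alpha_j|=\frac{\prod_{j'\le2l}(1+s_j/\ell_{\lceil j'/2\rceil})}{\prod_{j'\le2l,\,j'\ne j}|1-s_j/s_{j'}|}\le2\prod_{d\ge1}\Big(\frac{1+\rho^d}{1-\rho^d}\Big)^2\le4\qquad(1\le j\le2l).
\]
Thus $\nu_{ij}$ changes by $4s_{2l+1}|\alpha_j|/s_j\le16\rho$ if $j\le2l$, and is unchanged otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Start with $\nu_{ij}=1/(16J)$, and choose $c_i$ so that $f_i(0)=0$. Each block $i$ keeps an initially empty record $\ell_1,\ldots,\ell_l$. It is called \emph{open} while $l<J$. The oracle handles a query at $p$ in two steps.
\begin{itemize}
\item[1.] For each open block with $|\omega_i(p)|<2s_{2l+1}$, add $4s_{2l+1}R$ to $f_i$, where $R$ is built from the record of that block. Afterwards, every open block has $|\omega_i(p)|\ge2s_{2l+1}$.
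\item[2.] If the requested eigenvalue of the current instance is $-\lambda<0$, select an eigenvector supported on one block, with positive first entry in that block. If the block is open, append $\lambda$ to its record. If the requested eigenvalue is not negative, select an unused coordinate vector of the zero block.
\end{itemize}
Step 1 is also applied to the output $\bar p$, and the result is the final instance.

By Lemma~\ref{l:block}(a), an appended value is at least $s_{2l+1}$, so Lemma~\ref{l:R} remains applicable. Each block is modified at most $mJ/2+1\le mJ$ times. Hence each $\nu_{ij}$ moves by at most $16\rho mJ=1/(16J)$ and stays in $[0,1/(8J)]$. Also $0\le f_i(0)\le4\rho mJ\le1$, so $\ep\|p_*\|\le\ep\sqrt m\le1$.

All answers are valid for the final instance. Indeed, a modification does not decrease $f_i$ on $[0,\infty)$, so it neither creates nor lowers a negative eigenvalue at an earlier query. By Lemmas~\ref{l:block} and~\ref{l:R}, it leaves the selected eigenvalues and the values \eqref{data} unchanged.

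Suppose now that $(\bar X,\bar p,\bar\theta)$ satisfies \eqref{sol}. Put $x=\cA\bar X\ge0$, $\omega=\bar p-p_*$, and $\omega^-=\max_i[-\omega_i]_+$. Then $\|x-b\|_1\le\ep\sqrt m\le1/10$, so $\sum_ix_i\le3/5$. Lemma~\ref{l:block} gives $\bar\theta\ge\frac45\omega^-$ and $S(p_*)\succeq0$. Therefore
\[
\ec\ge S(\bar p)\bullet\bar X+\bar\theta\ge\inner\omega x+\tfrac45\omega^-\ge\sum_i[\omega_i]_+x_i+\tfrac15\omega^- .
\]
At least $m/2$ blocks are open, and each of them has $|\omega_i|\ge s_{2J}$. If one of them has $\omega_i<0$, then $\ec\ge s_{2J}/5$. Otherwise, since their entries $x_i$ sum to at least $1/4-1/10$, one has $\ec\ge3s_{2J}/20$. Both cases contradict \eqref{J}, which says that $\ec<s_{2J}/7$.
\end{proof}

\appendix
\section{Frank--Wolfe Method}\label{s:fw}

Step 0 of THAL applies the FW method to $f:=\mathcal L_\beta(\cdot\,;0)$, whose gradient is $\nabla f(X)=S(\beta r(X))$. The method starts at $X^1=0$. At iteration $j$, one MEV computation gives $\varepsilon_j:=\gap(X^j;\nabla f(X^j))$ and a maximizer $Z^j$ in \eqref{gap} of rank at most one. The method stops if $\varepsilon_j\le\eta$. Otherwise, $X^{j+1}$ minimizes $f$ on the segment from $X^j$ to $Z^j$. The following estimate is standard (see \cite{Jaggi}).

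\begin{lemma}\label{l:fw}
If $\beta=2\eta/\gamma$, the method stops within $1+16/\gamma$ iterations. The same number bounds the ranks of its iterates.
\end{lemma}
\begin{proof}
Let $v_j=f(X^j)-\min_{\Delta^n}f$. Convexity gives $v_j\le\varepsilon_j$, and $\|\cA(Z^j-X^j)\|^2\le2$ gives
\[
v_{j+1}\le v_j-\alpha\varepsilon_j+\beta\alpha^2\qquad\forall\alpha\in[0,1].
\]
Induction with $\alpha=2/(j+1)$ yields $v_j\le4\beta/(j+1)$ for $j\ge2$. Let $K=\lceil4\beta/\eta\rceil=\lceil8/\gamma\rceil$, so that $v_K<\eta$ if iteration $K$ is reached. Whenever $\varepsilon_j>\eta$, the choice $\alpha=2/K$ gives $v_{j+1}\le v_j-\eta/K$. This cannot hold for all $j=K,\ldots,2K-1$. Hence the method stops by iteration $2K-1\le1+16/\gamma$. Each iteration raises the rank by at most one.
\end{proof}

\end{document}
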